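# Approximating Minimal Plan-Based Factorizations of Provenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a shortest factorization of the provenance of a fixed self-join-free conjunctive query can be approximated in polynomial time. Our factorizations are those obtained by assigning a query plan to every witness, as in the integer program of Makhija and Gatterbauer. Rounding its LP relaxation loses at most a factor equal to the number of minimal plans, which can be exponential or larger in the number $m$ of atoms.

We show that such a loss is necessary unless P = NP. For some constant $\varepsilon>0$ and every sufficiently large fixed $m$, the optimum is NP-hard to approximate within $2^{\varepsilon m}$ for the chain query with $m$ atoms, and within $m^{\varepsilon m}$ for some query with $m$ atoms. LP rounding matches both bounds up to the constant in the exponent. Unconditionally, the integrality gap of the $m$-chain lies between $\Omega(2^{m/4}/\sqrt m)$ and $m3^{m-1}$. Chains are linear queries, which had been conjectured to be solvable exactly in PTIME.

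## 1 Introduction

How close can an efficient algorithm come to the shortest factorization of a provenance formula? And must its error grow with the query?

Makhija and Gatterbauer [13] formulate the minimal factorization problem $\mathtt{minFACT}$ for self-join-free conjunctive queries (sj-free CQs) as a choice of one query plan per witness. They round an LP relaxation within the factor $|\mathtt{mveo}(Q)|$, the number of minimal plans of $Q$. This factor is independent of the database, but it is a Catalan number for chain queries and a factorial for star queries.

There are two reasons to suspect that the factor is an artifact. 1) The plans of a query share most of their prefixes, so they do not look like independent alternatives. 2) In the experiments of [13], the relaxation was always tight on linear queries, and all linear queries were conjectured to be in PTIME.

We show that the factor is of the right order, even for chains. The table gives the best ratio achievable for all $m$-atom queries of a class, for large $m$.

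| Queries with $m$ atoms | NP-hard to achieve | Achievable in PTIME |
|---|---|---|
| the chain; all linear queries | $2^{\varepsilon m}$ | $m3^{m-1}$ |
| all sj-free CQs | $m^{\varepsilon m}$ | $m^{2m}$ |

All results are in data complexity. Throughout, $\mathtt{minFACT}$ is the optimum over plan assignments, which is the value computed by the integer program of [13]. We make no claim about formulas that exploit absorption or negation.

**Contributions & Outline.** ① Section 4 charges the rounding to prefixes instead of plans. For chains, this lowers the base of the guarantee from 4 to 3. ② Section 5 gives the two hardness results and the integrality gap. They refute the conjecture for linear queries unless P = NP. ③ Section 6 develops the reduction behind all three. Its main tool makes a chain behave as if distant atoms were joined on a common value, although the variables in between do not carry that value.

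**Appendix.** The main text gives constructions and proof intuitions. The complete proofs are in the appendix.

## 2 Related Work

**Minimal factorization.** The closest work is [13]. It proves NP-hardness of the exact problem for queries with active or co-deactivated triads, and tractability for queries with at most two minimal plans, the triangle-unary query and the 4-chain. It gives no lower bound on the approximation ratio, and we know of none in later work. Factorized databases [14] and monotone formulas for homomorphism polynomials [11] have been studied for their asymptotic size, whereas we approximate the optimum of a given instance.

**Hub labeling.** The witnesses of a chain query are paths in a layered graph, and the root of a plan selects one vertex on a path. This resembles hub labeling, which has an $O(\log n)$-approximation [4] and matching hardness [2]. Like Angelidakis et al. [2], we use many copies of a value to make a few terms dominate the objective. Our costs count whole sequences of nested hubs, and our bounds grow with the path length rather than the size of the graph.

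**Covering problems.** Vertex cover in $k$-partite $k$-uniform hypergraphs is NP-hard to approximate within about $k/2$ [8]. This does not transfer by taking the plans as parts. Prefix instances are overlapping projections of one witness, a restriction that also arises for blown-up hypergraphs [9]. Moreover, the witnesses must form a join.

**Borrowed tools.** We use the hardness of Label Cover [3, 15, 5] and a simple form of the Lund–Yannakakis reduction to covering [12]. We also use additive secret sharing and the greedy codes of Gilbert [7]. The test in Section 6.2 was inspired by the graphs of Alon, Moitra and Sudakov [1], in which many induced matchings share a small set of non-edges.

## 3 Formal Setup

Queries are connected Boolean sj-free CQs, and $m$ is the number of atoms. A *witness* $w$ is a valuation of the variables that satisfies $Q$ in the database $D$. The provenance [10] has one product term per witness. A query is *linear* if its atoms can be ordered so that each variable occurs in consecutive atoms. The *$m$-chain* is $Q_m^\infty :\!-\ R_1(x_0,x_1),\dots,R_m(x_{m-1},x_m)$.

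**Plans.** A *plan*, or variable elimination order, is a rooted tree $v$ whose nodes partition the variables, such that the variables of each atom lie on one path from the root. The shortest such path for an atom $R$ is its *table prefix* $v^R$. Annotating its variables with their values in $w$ gives $v^R\langle w\rangle$. We call the pair $(R,v^R\langle w\rangle)$ an *occurrence*. It stands for one appearance of a tuple of $R$ in the factorization.

**Definition 3.1 ($\mathtt{minFACT}$).** The *length* of an assignment of plans to witnesses is the number of distinct occurrences that it produces. The minimum length is $\mathtt{minFACT}(Q,D)$.

**Minimal plans.** The set $\mathtt{mveo}(Q)$ of *minimal plans* is generated recursively [6]. The root is an inclusion-minimal set of variables whose removal splits the atoms into several connected components. Below it are minimal plans of these components. A single atom gets one node with its remaining variables, if it has any. The $m$-chain has fewer than $4^m$ minimal plans.

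**Fact 3.2 ([13, Sections 4 and 5]).** The minimum in Definition 3.1 is attained by an assignment that uses only minimal plans.

**LP relaxation.** A fractional assignment gives each witness a probability distribution over $\mathtt{mveo}(Q)$. The *value* of an occurrence is the largest probability with which any witness produces it. The minimum total value is $\mathtt{LP}(Q,D)$. This is the relaxation of [13], and $\mathtt{LP}(Q,D)\le\mathtt{minFACT}(Q,D)$ by Fact 3.2. The *integrality gap* of $Q$ is the supremum of $\mathtt{minFACT}/\mathtt{LP}$ over databases with at least one witness.

## 4 PTIME Algorithms

Let $p(Q)$ be the number of distinct pairs $(R,v^R)$ with $v\in\mathtt{mveo}(Q)$.

**Theorem 4.1 (Rounding by prefixes).** For every fixed $Q$, an assignment of length at most $p(Q)\cdot\mathtt{LP}(Q,D)$ can be found in PTIME. We have $p(Q)\le m^{2m}$ for every query, and $p(Q)\le m3^{m-1}$ for every linear query.

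*Proof Intuition.* Discard the occurrences of value below $1/p(Q)$. By a union bound, every witness still has a plan.

## 5 Hard Queries for Approximating $\mathtt{minFACT}$

### 5.1 Lower bounds

**Theorem 5.1 (Hardness).** There is a constant $\varepsilon>0$ such that the following hold for every sufficiently large fixed $m$.

(a) It is NP-hard to approximate $\mathtt{minFACT}(Q_m^\infty,D)$ within a factor $2^{\varepsilon m}$.

(b) For some sj-free CQ $Q$ with $m$ atoms, it is NP-hard to approximate $\mathtt{minFACT}(Q,D)$ within a factor $m^{\varepsilon m}$.

**Corollary 5.2.** Assume P ≠ NP. For every sufficiently long chain $Q$, no PTIME algorithm achieves the ratio $|\mathtt{mveo}(Q)|^{\varepsilon/2}$. In particular, there are linear queries for which $\mathtt{minFACT}$ is not in PTIME.

**Theorem 5.3 (Integrality gap).** The integrality gap of $Q_m^\infty$ is $\Omega(2^{m/4}/\sqrt m)$.

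### 5.2 The queries

Let $d\ge4$ be even, let $e=d/2$, and let $t\ge0$. The query $Q_{d,t}$ has a *backbone* of $4d+4$ variables in the order

$$F_0,\ [\text{block }1],\ F_1,\ [\text{block }2],\ \dots,\ F_{d-1},\ [\text{block }d],\ Z,\ F_d,\ X,\ F_{d+1}.$$

Block $i$ is $(G_i,Y_i,P_i)$ for odd $i$ and $(P_i,Y_i,G_i)$ for even $i$. We call the $G_i$ *guards*. There is one atom for each pair of consecutive backbone variables.

There are also *cross variables* $x_{\ell,j}$ for $\ell\in[e]$ and $j\in[t]$. We add $x_{\ell,j}$ to the atom on $F_{2\ell-2},G_{2\ell-1}$. For each $j$ we add a *cross atom* $S_j(x_{1,j},\dots,x_{e,j})$.

Thus $Q_{d,t}$ has $4d+3+t$ atoms, and $Q_{d,0}$ is a chain. To reach any larger number of atoms, we may prolong the backbone to the left of $F_0$. We keep the name $Q_{d,t}$ for these queries.

Let $\mathcal Y$ consist of all $Y_i$ and all cross variables. A set $U\subseteq\mathcal Y$ is *admissible* if it omits at most one variable of each cross atom. Let $o(U)$ be the number of variables $Y_i$ that $U$ omits. A *type* is a set $\omega\subseteq\mathcal Y$ with $o(\omega)=e$ that omits exactly one variable of each cross atom. The family $\Omega$ of all types has size $\binom de e^t$.

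### 5.3 Hitting sets inside provenance

**Definition 5.4 (Typed hitting set).** An instance $H$ is a nonempty finite set of *constraints*. A constraint $\eta$ has a nonempty family $\Omega_\eta\subseteq\Omega$ and a *name* $\nu_\eta(y)$ for each $y\in\mathcal Y$. Its *elements* are the pairs $(\omega,\nu_\eta|_\omega)$ with $\omega\in\Omega_\eta$. We write $\tau(H)$ for the least size of a set that contains an element of every constraint, and $\tau^*(H)$ for the fractional optimum.

**Theorem 5.5 (Embedding).** Fix $Q=Q_{d,t}$. From $H$ one can compute in PTIME a database $D$ and a number $\Delta>0$ such that

$$\tfrac14\Delta\,\tau(H)\ \le\ \mathtt{minFACT}(Q,D)\ \le\ 6\Delta\,\tau(H).$$

If $t=0$, then also $\mathtt{LP}(Q,D)\le6\Delta\,\tau^*(H)$.

The embedding loses an absolute constant, while the number of types is $2^{\Omega(m)}$ for $t=0$ and $m^{\Omega(m)}$ for $t=d$. Theorem 5.1 follows by using the types as the labels of a Label Cover instance. Theorem 5.3 follows by using every half of $\Omega$ as a constraint.

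## 6 Constructing the Embedding

The construction has two steps. The first ignores the requirement that the witnesses form a join, and the second restores it.

### 6.1 From hitting sets to views

**Definition 6.1 (View cover).** An instance consists of a nonempty finite set $\mathcal C$ of *scripts*, functions $z$ and $f_y$ ($y\in\mathcal Y$) on $\mathcal C$, and positive integers $a,g$ in unary. Write $f_U=(f_y)_{y\in U}$. A solution selects an admissible set $U$ for each script $c$, and thereby buys

- the *short view* $(U,f_U(c))$, at price $a\,g^{o(U)}$, and
- the *long view* $(U,f_U(c),z(c))$, at price $g^{o(U)}$.

Each view is paid for once, and $\mathrm{opt}$ is the least total price. In a fractional solution, each script selects a distribution over admissible sets. A view is then bought to the extent of the largest probability with which a script buys it. The fractional optimum is $\mathrm{opt}^*$, and $\mathrm{opt}\ge\mathrm{opt}^*\ge1$.

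**Lemma 6.2 (Hitting sets to views).** For fixed $d,t$, one can compute from $H$ in PTIME a view cover instance and a number $\Delta_0>0$ with

$$\tfrac12\Delta_0\,\tau(H)\le\mathrm{opt}\le2\Delta_0\,\tau(H)\qquad\text{and}\qquad\mathrm{opt}^*\le2\Delta_0\,\tau^*(H).$$

*Proof Intuition.* Each $y\in\mathcal Y$ holds a random share for each type. A long view contains the sums of shares for the types in $\Omega_\eta$. One sum is redundant when $U$ contains such a type, so other sets $U$ need many more long views. Short views do not depend on $\Omega_\eta$, so constraints with a common element can share them.

### 6.2 From views to databases

Fix a view cover instance. Let $h=2^L$ be the least power of two with $h\ge12a|\mathcal C|^{e+6}$. Assign to each script $c$ a codeword $\hat c\in\{0,1\}^L$, such that distinct scripts differ in at least $L/4$ positions. The greedy algorithm does this in PTIME, because each codeword excludes at most $2^{5L/6}$ words and $2^{L/6}\ge|\mathcal C|$. Put

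$$K=4d+7,\qquad J=|\mathcal C|^{e+1}h^{19e}g^da,\qquad \beta=2\Pi J,\qquad \Gamma=\beta^Kh^{17e}.$$

Here the constant $\Pi$ counts the pairs of an atom and a sequence of distinct variables of $Q_{d,t}$.

We build a valuation from scripts $c_0,\dots,c_e$ and a *seed* $\rho$, which consists of the tables and pads below. The value of a variable is the list of everything that it *carries*.

**Scripts.** The guard $G_1$ carries $c_0$, and $G_d$ carries $c_e$. For $0<\ell<e$, the variables $G_{2\ell},F_{2\ell},G_{2\ell+1}$ carry $c_\ell$.

**Shares.** Each $Y_i$ carries $f_{Y_i}$ applied to the script of $G_i$. Each $x_{\ell,j}$ carries $f_{x_{\ell,j}}(c_{\ell-1})$. The variable $Z$ carries $z(c_e)$.

**Tables.** For $\ell\in[e]$, the table $\Lambda_\ell$ has $2L$ cells $\Lambda_\ell[k,b]\in[256]$, with $k\in[L]$ and $b\in\{0,1\}$. The five backbone variables strictly between $G_{2\ell-1}$ and $G_{2\ell}$ carry the whole table. The guard $G_{2\ell-1}$ carries the $L$ cells $\Lambda_\ell[k,\hat c_{\ell-1}(k)]$. The guard $G_{2\ell}$ carries the $L$ cells $\Lambda_\ell[k,1-\hat c_\ell(k)]$.

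**Small pads.** A pad is a freely chosen value. For each $\ell$, the five variables with the whole table $\Lambda_\ell$ carry a common pad in $[h]$. Each guard carries its own pad in $[h]$, each $P_i$ its own pad in $[g]$, and $F_{d+1}$ its own pad in $[a]$.

**Large pads.** A large pad of *weight* $k$ is a value in $[\beta^k]$. We use the following ones.

| Carried by | Weight |
|---|---|
| the three variables of a block, jointly | $2$ |
| $Z$ | $2$ |
| $X$ | $2$ |
| $F_i$ for $0\le i<d$ | $K-2i-3$ |
| $F_d$ | $K-2d-4$ |
| $F_{d+1}$ | $K-2d-2$ |

Variables to the left of $F_0$ carry nothing. Each relation of the database $D$ is the projection of the set of all valuations $w(c_0,\dots,c_e,\rho)$ to its atom. For fixed $Q_{d,t}$ there are polynomially many valuations. A valuation is *consistent* if $c_0=\dots=c_e$.

**Example 6.3 (The consistency test).** Fix the scripts, and pick one variable from each of the blocks $2\ell-1$ and $2\ell$. The cells of $\Lambda_\ell$ and the pads in $[h]$ that these two variables carry have the following number of joint values.

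| Picked variables | $c_{\ell-1}=c_\ell$ | $c_{\ell-1}\ne c_\ell$ |
|---|---|---|
| no guard | $h^{17}$ | $h^{17}$ |
| one guard | $h^{18}$ | $h^{18}$ |
| two guards | $h^{18}$ | at most $h^{16}$ |

Indeed, a table has $256^{2L}=h^{16}$ values. For equal scripts, the two guards carry complementary halves of it. For different scripts, they have at least $L/4$ cells in common, which saves a factor $h^2$.

**Lemma 6.4 (Views to databases).** For $Q=Q_{d,t}$ and this database,

$$\tfrac12\Gamma\,\mathrm{opt}\ \le\ \mathtt{minFACT}(Q,D)\ \le\ 3\Gamma\,\mathrm{opt}.$$

If $t=0$, then also $\mathtt{LP}(Q,D)\le3\Gamma\,\mathrm{opt}^*$.

*Proof Intuition.* The large pads force an affordable plan to cut the blocks from left to right. The last three backbone atoms then dominate the length, and their prefixes contain a variable from every block. The join cannot exclude inconsistent witnesses, but cutting at two guards makes them almost free. Consistent witnesses cannot afford guards, so their plans select an admissible set and pay for its two views.

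Lemmas 6.2 and 6.4 give Theorem 5.5 with $\Delta=\Gamma\Delta_0$.

## 7 Conclusion

Assuming P ≠ NP, the best ratio achievable in PTIME for plan-based factorization of all $m$-atom queries is $2^{\Theta(m)}$ for linear queries and $m^{\Theta(m)}$ for general sj-free CQs. Rounding the LP of [13] attains both.

The constants in the exponents remain open, and our reduction does not decide short chains such as $Q_5^\infty$. The queries in Theorem 5.1(b) are cyclic and have arity growing with $m$. For acyclic queries, our bounds leave the range from $2^{\Omega(m)}$ to $m^{O(m)}$.

## A Proofs for Section 4: PTIME Algorithms

*Proof of Theorem 4.1.* Solve the LP and keep the occurrences of value at least $1/p(Q)$. There are at most $p(Q)\cdot\mathtt{LP}(Q,D)$ of them. Over all minimal plans, a witness can produce at most $p(Q)$ occurrences. Its random plan therefore produces a discarded occurrence with probability less than 1. Assign it a plan that produces only kept occurrences.

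**General queries.** Fix an atom $R$ and follow the recursion that generates a minimal plan, always entering the component of $R$. By minimality, the node created in a splitting step consists of exactly the unplaced variables that occur in two of the resulting components. So $v^R$ is determined by recording, for each other atom, the step that separates it from $R$ and its component in that step. Hence $p(Q)\le m(m^2)^{m-1}\le m^{2m}$.

**Linear queries.** Here every component is an interval of atoms. Removing a set disconnects an interval exactly when the set contains all unplaced variables shared by some two consecutive atoms of that interval. Each splitting node is therefore determined by one of the $m-1$ gaps between atoms, together with the earlier nodes.

On the way to $R$, the gaps chosen to its left increase and those chosen to its right decrease. Their sequence is thus determined by the set of gaps and one word over {left, right}. This leaves at most $\sum_j\binom{m-1}j2^j=3^{m-1}$ table prefixes for each atom. ∎

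## B Proofs for Section 5: Hard Queries

Both proofs use Theorem 5.5, whose two lemmas are proved in Appendix C.

### B.1 Proof of Theorem 5.1

A Label Cover instance is a bipartite graph with an alphabet $\Sigma$ and a map $\pi_{\alpha\alpha'}:\Sigma\to\Sigma$ for each edge $\alpha\alpha'$. A labeling of the vertices satisfies the edge if this map sends the label of the left end $\alpha$ to the label of the right end $\alpha'$. We use the following consequence of the PCP and parallel repetition theorems.

**Fact B.1 ([3, 15]; see [5, Section 2]).** There is a constant $\delta>0$ such that, for every fixed $r\ge1$, the following is NP-hard on biregular instances with $|\Sigma|=7^r$: distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a $2^{-\delta r}$ fraction.

We may assume that the graph is regular, with $n_0$ vertices on each side. To achieve this, copy each vertex as many times as there are vertices on the other side, and replace each edge by a complete bipartite graph. This preserves the value, as one sees by choosing a random copy of each vertex.

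**The instance.** Let $\Omega^{\mathrm L}$ consist of the types that contain $Y_1$ but not $Y_2$, and let $\Omega^{\mathrm R}$ consist of those that contain $Y_2$ but not $Y_1$. Both have size $q=\binom{d-2}{e-1}e^t$. Put $r=\lfloor\log_7q\rfloor$, and fix distinct types $\omega_i^{\mathrm L}\in\Omega^{\mathrm L}$ and $\omega_i^{\mathrm R}\in\Omega^{\mathrm R}$ for $i\in\Sigma$.

For each edge $\alpha\alpha'$ and each $\Theta\subseteq\Sigma$, create a constraint $\eta$ with $\nu_\eta(Y_1)=\alpha$, $\nu_\eta(Y_2)=\alpha'$, all other names $0$, and

$$\Omega_\eta=\{\omega_i^{\mathrm L}:\pi_{\alpha\alpha'}(i)\notin\Theta\}\ \cup\ \{\omega_j^{\mathrm R}:j\in\Theta\}.$$

This family is nonempty. Since $\Sigma$ is fixed, the resulting instance $H$ has polynomial size. Its elements correspond to pairs of a vertex and a label.

**Completeness.** A labeling that satisfies all edges hits every constraint. It does so at $\alpha'$ if the label of $\alpha'$ is in $\Theta$, and at $\alpha$ otherwise. So $\tau(H)\le2n_0$.

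**Soundness.** A hitting set of size $2\lambda n_0$ gives each vertex a list of labels. For an edge $\alpha\alpha'$, let $\Theta$ be the complement of the list of $\alpha'$. This constraint must be hit at $\alpha$. Hence some label in the list of $\alpha$ is mapped into the list of $\alpha'$.

Fewer than $n_0/2$ vertices have more than $4\lambda$ labels, and by regularity they touch fewer than half of the edges. Choosing a random label from each list thus satisfies an expected fraction of at least $1/(32\lambda^2)$ of the edges. In the second case of Fact B.1, it follows that $\lambda>2^{\delta r/2}/6$.

**The gap.** By Theorem 5.5, $\mathtt{minFACT}$ is at most $12\Delta n_0$ in the first case and more than $2^{\delta r/2}\Delta n_0/12$ in the second. Approximation within $2^{\delta r/2}/144$ is therefore NP-hard. For large $q$, this ratio is $q^{\Omega(1)}$.

For (a), take $t=0$ and the largest even $d$ with $4d+3\le m$, so that $q=2^{\Omega(m)}$. For (b), take $t=d$ and the largest even $d$ with $5d+3\le m$, so that $q=m^{\Omega(m)}$. In both cases, prolong the backbone until there are exactly $m$ atoms. ∎

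### B.2 Proof of Theorem 5.3

Take $t=0$ and the largest even $d$ with $4d+3\le m$. The number $|\Omega|=\binom de$ is even. Create one constraint for every subfamily of $\Omega$ of size $|\Omega|/2$, with all names $0$.

Then $\tau(H)>|\Omega|/2$. Giving each element the value $2/|\Omega|$ shows that $\tau^*(H)\le2$. By Theorem 5.5, the integrality gap is at least $\binom de/96=\Omega(2^{m/4}/\sqrt m)$. ∎

## C Proofs for Section 6: The Embedding

### C.1 Proof of Lemma 6.2

**The instance.** Put

$$N=|H|,\qquad\gamma=8N^2,\qquad n=\gamma^d,\qquad\sigma=n^{|\Omega|},\qquad g=\sigma/\gamma,\qquad a=N\sigma/n.$$

A script is a triple $(\eta,s,u)$. Here $\eta\in H$, the vectors $u$ and $s_y$ for $y\in\mathcal Y$ lie in $\mathbb Z_n^\Omega$, and

$$u[\omega]=\sum_{y\in\omega}s_y[\omega]\qquad\text{for all }\omega\in\Omega_\eta.$$

The other coordinates of $u$ are free. Set $f_y(\eta,s,u)=(\nu_\eta(y),s_y)$ and $z(\eta,s,u)=(\eta,u)$. For fixed $d,t$, this instance has polynomial size.

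Let $\kappa(U)=g^{o(U)}\sigma^{|U|}$. If $U$ contains $k$ cross variables, then $\kappa(U)=\sigma^{d+k}\gamma^{-o(U)}$. So $\kappa$ has the same value $\kappa_0$ on all types, and

$$\kappa(U)\ge\kappa_0\gamma^{-e}\ \text{ if $U$ is admissible},\qquad\kappa(U)\ge\gamma\kappa_0\ \text{ if $U$ strictly contains a type}.\tag{1}$$

Put $\Delta_0=a\kappa_0$.

**Upper bounds.** Let $\xi$ be a fractional hitting set of total value $|\xi|\ge1$. For each $\eta$, choose a distribution $q_\eta$ on $\Omega_\eta$ with $q_\eta(\omega)\le\xi(\omega,\nu_\eta|_\omega)$. If $\xi$ is integral, choose a point mass. Every script with constraint $\eta$ selects $q_\eta$.

An element of type $\omega$ corresponds to $\sigma^{|\omega|}$ short views, of total price $\Delta_0$. Each is bought to an extent at most the $\xi$-value of that element.

For given $\eta$ and $\omega\in\Omega_\eta$, there are at most $\sigma^{|\omega|}\sigma/n$ long views, because $s|_\omega$ determines $u[\omega]$. Their total price is at most $\kappa_0\sigma/n=\Delta_0/N$, and they are bought to the extent $q_\eta(\omega)$.

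The solution therefore costs at most $\Delta_0|\xi|+\Delta_0\le2\Delta_0|\xi|$. This proves both upper bounds.

**Lower bound.** Fix an optimal solution. Since $\tau(H)\le N$, it costs at most $2\Delta_0N$. Choose $s$ uniformly at random. For each $\eta$, complete it to a script $c_\eta=(\eta,s,u)$ by choosing the free coordinates of $u$ uniformly. We bound the probability of two bad events.

*(i) Some $c_\eta$ selects a set that contains no member of $\Omega_\eta$.* Fix $\eta$ and such a set $U$. For each $\omega\in\Omega_\eta$, the sum $u[\omega]$ has a summand $s_y[\omega]$ with $y\notin U$, and this summand occurs in no other sum. Hence $(s|_U,u)$ is uniform on $\sigma^{|U|+1}$ values. By (1), a given long view with this $\eta$ and $U$ matches $c_\eta$ with probability at most

$$\sigma^{-|U|-1}=\frac{\text{price}}{\kappa(U)\,\sigma}\le\frac{\gamma^e\cdot\text{price}}{\kappa_0\,\sigma}.$$

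Each long view names its constraint. Summing over the bought long views, event (i) has probability at most $2\Delta_0N\gamma^e/(\kappa_0\sigma)=2N^2/\gamma^e\le1/4$.

*(ii) Some $c_\eta$ selects a set that strictly contains a type.* By (1), a short view with such a set $U$ agrees with $s$ with probability $\sigma^{-|U|}\le\text{price}/(\gamma\Delta_0)$. Summing over the bought short views, event (ii) has probability at most $2N/\gamma\le1/4$.

With probability at least $1/2$, neither event occurs. Then each $c_\eta$ selects a member $\omega$ of $\Omega_\eta$, and the elements $(\omega,\nu_\eta|_\omega)$ form a hitting set. So at least $\tau(H)$ bought short views whose set is a type agree with $s$. Each such view agrees with $s$ with probability $\text{price}/\Delta_0$. Taking expectations gives $\mathrm{opt}/\Delta_0\ge\tau(H)/2$. ∎

### C.2 Proof of Lemma 6.4: the witnesses

The witnesses of $D$ are exactly the valuations $w(c_0,\dots,c_e,\rho)$. Each valuation is a witness by the definition of $D$.

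Conversely, take a witness. On each atom, it agrees with some valuation. Every script, whole table and pad is carried by an interval of the backbone, so it has a single value throughout that interval. Every share, and every list of cells in a guard, lies in a common atom with the script and the table from which it is computed. So the witness is the valuation given by these scripts, tables and pads.

In the rest of the proof, the *weight* of a set of variables is the total weight of the distinct large pads that its members carry. The scripts, tables and small pads together have exactly $J$ values.

### C.3 Proof of Lemma 6.4: upper bounds

**The plans.** Choose a variable $T_i$ in each block $i$. Also choose a set $V$ of cross variables that omits at most one variable of each cross atom. These choices define the following plan with singleton nodes.

- The trunk is the path consisting of $V$ in a fixed order, followed by $T_1,\dots,T_d,X,F_{d+1}$.
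- Below $T_i$ hangs a path. It lists, from right to left, the backbone variables strictly between $T_{i-1}$ and $T_i$, or all those to the left of $T_1$ if $i=1$. It ends with the cross variables outside $V$ that share an atom with $F_{i-1}$.
- Below $X$ hangs $Z$. Below $Z$ hang the leaf $F_d$ and a path listing, from right to left, the backbone variables strictly between $T_d$ and $Z$.

The variables of each atom lie on one path from the root. For $t=0$ this plan is minimal: each step removes one inner variable of the current subchain, and the two end variables are leaves.

Call the atoms on $(Z,F_d)$, $(F_d,X)$ and $(X,F_{d+1})$ *heavy*. Their table prefixes have weight $K$.

**Other atoms.** The root path to the end of the branch hanging below $T_i$ has weight $2i+(K-2(i-1)-3)=K-1$. The root path to the end of the path below $Z$ has weight $2d+4\le K-1$. Every atom that is not heavy has its table prefix inside one of these paths. Over all witnesses and all plans above, these atoms thus have at most $\Pi J\beta^{K-1}\le\Gamma/2$ occurrences.

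**Inconsistent witnesses.** Take the least $\ell$ with $c_{\ell-1}\ne c_\ell$. Choose the guards in blocks $2\ell-1$ and $2\ell$, choose $Y_i$ in every other block, and let $V$ contain all cross variables. By Example 6.3, for fixed scripts each heavy atom has at most $a\beta^Kh^{17(e-1)}h^{16}=a\Gamma/h$ occurrences. Over all scripts and heavy atoms, this gives at most $3a|\mathcal C|^{e+1}\Gamma/h\le\Gamma/2$ occurrences.

**Consistent witnesses.** Let the common script select $U$ in an optimal view cover. Choose $T_i=Y_i$ if $Y_i\in U$, and $T_i=P_i$ otherwise. Let $V$ consist of the cross variables in $U$.

An occurrence of the atom on $(X,F_{d+1})$ is then given by the short view and one of $\Gamma a g^{o(U)}$ values of tables and pads. An occurrence of either other heavy atom is given by the long view and one of $\Gamma g^{o(U)}$ such values. This gives at most $2\Gamma\,\mathrm{opt}$ occurrences.

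The total length is at most $\Gamma+2\Gamma\,\mathrm{opt}\le3\Gamma\,\mathrm{opt}$.

**The LP.** For $t=0$, let each consistent witness draw $U$ according to an optimal fractional view cover. Consistent witnesses produce a heavy occurrence with probability at most the extent to which its view is bought. All other occurrences, and those of inconsistent witnesses, have already been counted with value 1. Hence $\mathtt{LP}(Q,D)\le\Gamma+2\Gamma\,\mathrm{opt}^*\le3\Gamma\,\mathrm{opt}^*$.

### C.4 Proof of Lemma 6.4: lower bound

Replacing every node of every plan by a path, in one fixed order of the variables, maps equal occurrences to equal occurrences. So we may assume that all nodes are singletons. We count a variable among its own ancestors.

Call two variables adjacent if they share an atom. Of two adjacent variables, one is an ancestor of the other. It follows that every connected set of variables has a *top*, a member that is an ancestor of all members.

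For $i\in[d+1]$, let $I_i$ be the backbone interval from $F_{i-1}$ to $F_{d+1}$. In a given plan, let $T_i$ be the top of $I_i$. Every $T_i$ is an ancestor of $X$.

**Lemma C.1 (Forced shape).** Suppose that every path from the root of a plan has weight at most $K$. Then $T_i$ lies in block $i$ for each $i\le d$, and $T_{d+1}=X$. Moreover, all but at most one variable of each cross atom are ancestors of $X$.

*Proof.* Any two of the variables $F_i$ have total weight at least $2K-4d-6>K$, so none is a proper ancestor of another. Since $T_i$ is an ancestor of both $F_{i-1}$ and $F_{d+1}$, it is not one of these variables $F_j$. In particular, $T_{d+1}=X$.

For $i\le d$, we show by induction that $T_i$ lies in block $i$ and that

$$\text{no backbone variable to the right of block $i$ is an ancestor of }F_{i-1}.\tag{2}$$

The variables $T_1,\dots,T_{i-1}$ are ancestors of $F_{i-1}$, and $F_{i-1}$ is adjacent to a variable of block $i$. So some path from the root contains all ancestors of $F_{i-1}$ and meets each of the blocks $1,\dots,i$. These blocks and $F_{i-1}$ already contribute weight $K-1$. Every backbone variable to the right of block $i$ would add at least 2. This proves (2), and $T_i$ must then lie in block $i$.

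Finally, let $\ell<\ell'$. The set $\{F_{2\ell-2},x_{\ell,j},x_{\ell',j}\}\cup I_{2\ell'-1}$ is connected. Its top is an ancestor of $F_{d+1}$, so it is not $F_{2\ell-2}$. By (2) with $i=2\ell-1$, it is not in $I_{2\ell'-1}$ either. Hence $x_{\ell,j}$ or $x_{\ell',j}$ is an ancestor of $X$. ∎

**Most seeds avoid expensive plans.** Fix an optimal assignment. Selecting $U=\mathcal Y$ for every script shows that $\mathrm{opt}\le2a|\mathcal C|$. By C.3, the assignment has at most $6a|\mathcal C|\Gamma$ occurrences.

Choose one seed $\rho$ uniformly at random, and let $w(c,\rho)$ be the consistent witness with script $c$. For a set $V$ of variables, let $\|V\|$ be the number of joint values of the cells and pads that $V$ carries in $w(c,\rho)$. This number does not depend on $c$. Call a table prefix *wide* if its set $V$ of variables has $\|V\|\ge h\Gamma$.

For fixed $c$, a given occurrence with a wide prefix agrees with $w(c,\rho)$ with probability at most $1/(h\Gamma)$. Call $\rho$ *good* if, for every $c\in\mathcal C$, the plan assigned to $w(c,\rho)$ has no wide table prefix. By a union bound over scripts and occurrences,

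$$\Pr[\rho\text{ is not good}]\le6a|\mathcal C|^2/h\le1/2.$$

**A good seed gives a view cover.** Let $\rho$ be good, and consider the plan of $w(c,\rho)$. Every path from the root to a leaf is a table prefix. A prefix of weight above $K$ would be wide, since $\beta\ge h^{17e+1}$. So Lemma C.1 applies.

The table prefix of the atom on $(X,F_{d+1})$ contains $T_1,\dots,T_d,X,F_{d+1}$, which have weight $K$. By Example 6.3, each pair $T_{2\ell-1},T_{2\ell}$ contributes a further factor of at least $h^{17}$, and at least $h^{18}$ if it includes a guard. Since the prefix is not wide, no $T_i$ is a guard.

Let $U(c,\rho)$ consist of the variables $Y_i$ with $T_i=Y_i$ and the cross variables that are ancestors of $X$. It is admissible by Lemma C.1. Thus $c\mapsto U(c,\rho)$ is a view cover, and its price is at least $\mathrm{opt}$.

**Counting occurrences.** The set $U=U(c,\rho)$ can be read off the path from the root to $X$, because $T_i$ is the first variable of $I_i$ on that path. The table prefixes of the atoms on $(X,F_{d+1})$ and on $(Z,F_d)$ both begin with this path. Consequently:

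- The occurrence of the first atom determines the short view of $c$ for $U$. It also fixes cells and pads with at least $\Gamma a g^{o(U)}$ joint values.
- The occurrence of the second atom determines the long view of $c$ for $U$. It also fixes cells and pads with at least $\Gamma g^{o(U)}$ joint values.

Each such occurrence therefore belongs to a single view $\theta$, and it agrees with at most a fraction $1/(\Gamma\cdot\mathrm{price}(\theta))$ of all seeds.

Let $p_\theta$ be the probability that $\rho$ is good and that its view cover buys $\theta$. At least $p_\theta\,\Gamma\cdot\mathrm{price}(\theta)$ occurrences of the assignment must belong to $\theta$. Summing over all views gives

$$\mathtt{minFACT}(Q,D)\ \ge\ \Gamma\sum_\theta p_\theta\cdot\mathrm{price}(\theta)\ \ge\ \Gamma\cdot\Pr[\rho\text{ is good}]\cdot\mathrm{opt}\ \ge\ \tfrac12\Gamma\,\mathrm{opt}.$$

This completes the proof of Lemma 6.4. ∎
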